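# A two-step splitting method of nearly linear complexity for horizontal linear complementarity problems in two-dimensional lubrication

Claude

*Autonomous unpublished manuscript*

**Abstract**
We study the horizontal linear complementarity problem given by the five-point upwind discretization of the stationary Reynolds equation with mass-conserving cavitation on a rectangle. The film thickness is smooth and positive, and the pressure is prescribed at the outlet and on the sides. At the inlet, either the flux is prescribed, or the pressure is prescribed and an adjacent strip of fixed width is free of cavitation. We construct a two-step splitting method that reaches accuracy $\varepsilon$ on a grid of $N$ nodes in $O(N\log^{32}N\,\log(N/\varepsilon))$ exact arithmetic operations. No regularity of the free boundary and no strict complementarity are required. The proof rests on a half-derivative stability estimate that holds uniformly over all cavitation patterns.

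**Keywords** Horizontal linear complementarity problem · Two-step splitting method · Hydrodynamic lubrication · Nearly linear complexity

## 1 Introduction

For $A,B\in\mathbb R^{N\times N}$ and $q\in\mathbb R^N$, the horizontal linear complementarity problem (HLCP) asks for $z,r\in\mathbb R^N$ with

$$Az-Br+q=0,\qquad z,r\ge0,\qquad z^Tr=0. \tag{1}$$

A principal source of such problems is the mass-conserving model of cavitation in a lubricant film [10, 11]. In dimensionless form it reads

$$-\operatorname{div}(\chi^3\nabla z)+\partial_{x_1}(\theta\chi)=0,\qquad z\ge0,\quad \theta\le1,\quad z(1-\theta)=0, \tag{2}$$

where $\chi$ is the film thickness, $z$ the pressure and $\theta$ the liquid fraction. After discretization, $A$ is a diffusion matrix and $B$ is an upwind transport matrix.

Mezzadri and Galligani [17] carried the modulus-based splitting methods of Bai [3] over to the HLCP, and they proved convergence of the Jacobi and Gauss–Seidel versions for lubrication problems in [18]. Zheng and Vong [22] accelerated these methods by alternating a forward and a backward sweep. Their theorems do not cover lubrication, but their experiments show the difficulty clearly. On a one-dimensional bearing with 100, 200 and 300 nodes, their fastest two-step method takes 968, 3467 and 7385 iterations. The count grows almost quadratically with the resolution, just as for one-step methods.

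Other solvers for (2) and the related dam problem include pointwise relaxation [1, 2], Newton-type methods [16, 21] and multigrid [5, 19]. Some are very fast in practice, but we know of no nearly linear complexity bound for any of them. Such bounds exist for obstacle problems with graph Laplacians [6], which minimize a convex energy. They do not apply here, since $B^{-1}A$ is nonsymmetric and has off-diagonal entries of both signs. General interior-point iteration bounds grow with a power of the dimension and with the handicap of the problem (see [15] and its references).

In this paper we show that a polylogarithmic number of suitable forward and backward sweeps is enough, so that the two-dimensional problem can be solved in nearly linear time (Theorem 3). The result is for a uniform grid on a rectangle and a smooth film. It requires either a prescribed inlet flux, or a prescribed inlet pressure with no cavitation near the inlet. The latter condition is automatic for a flooded convergent inlet. Otherwise the cavitation region is arbitrary.

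Two ingredients are involved. First, the diagonal parameter matrix $\Omega$ of the modulus-based methods gives way to a triangular multiscale matrix. It enters the forward sweep as $\Omega$ and the backward sweep as $\Omega^T$. Second, we prove a stability estimate in the norm generated by $\Omega$, with a polylogarithmic constant for every cavitation pattern (Theorem 1 and Corollary 1). This estimate is the main new step, and its proof uses the planarity of the grid.

The sweeps form a Douglas–Rachford iteration [14]. Pairing a non-self-adjoint parameter with its adjoint is an idea from scattering theory [12] and domain decomposition [7], and triangular preconditioners for monotone inclusions appear in [13].

The method is described in Section 2 and analyzed in Section 3. Section 4 verifies the assumptions for two bearing problems, and Section 5 gives conclusions.

We use the following notation. The interior nodes are $\alpha=(i,j)$ with $1\le i\le m$ and $1\le j\le n$. We call $j$ the *height* of $\alpha$, and the nodes with a fixed $i$ form *line* $i$. Put

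$$N=mn,\qquad h=\frac1{m+1},\qquad \ell=\log_2(2N).$$

A vector $p\in\mathbb R^N$ has entries $p_\alpha$ and blocks $p_1,\dots,p_m\in\mathbb R^n$. We set $p_i=0$ for all other integers $i$. Define $(Zp)_i=p_{i-1}$ and

$$E=I-Z,\qquad K_0=\operatorname{tridiag}(-1,2,-1)\in\mathbb R^{n\times n},\qquad K=I_m\otimes K_0,\qquad T=E^{-1}K.$$

The Euclidean inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\|p\|_P^2=\langle p,Pp\rangle$ for a symmetric positive definite $P$. The vector of ones is $\mathbf 1$. Inequalities between vectors or matrices are entrywise. Standard facts on $M$-matrices can be found in [4].

## 2 Two-step method

We first specify the problem. Let $\kappa_{\alpha\beta}=\kappa_{\beta\alpha}>0$ be conductances on the grid edges, and let

$$(Az)_\alpha=\sum_{\beta\sim\alpha}\kappa_{\alpha\beta}(z_\alpha-z_\beta),\qquad B=E. \tag{3}$$

The sum runs over the four neighbors of $\alpha$, with $z_\beta=0$ at boundary nodes. Boundary data are included in $q$. We make two assumptions.

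**(I)** We are given $\Lambda\ge1$ and numbers $s_\alpha\in[1/\Lambda,\Lambda]$ at the interior and boundary nodes such that, for every interior $\alpha$ and every $\beta\sim\alpha$,

$$1\le\frac{\kappa_{\alpha\beta}}{s_\alpha s_\beta}\le1+\Lambda h^2,\qquad \Big|\frac{s_\beta}{s_\alpha}-1\Big|\le\Lambda h,\qquad \Big|\sum_{\beta\sim\alpha}\Big(\frac{s_\beta}{s_\alpha}-1\Big)\Big|\le\Lambda h^2 .$$

**(II)** One of the following inlet conditions holds.

- **(F)** *Prescribed flux.* The edges to the boundary $i=0$ are omitted from (3), and $q$ is arbitrary. We put $i_0=0$.
- **(P)** *Prescribed pressure.* These edges are kept, and for a given $\delta\in(0,1)$ the solution satisfies $r_i^*=0$ for $i\le i_0:=\lfloor\delta m\rfloor$.

Assumption (I) expresses smoothness of the film. The condition in (P) holds whenever $q_i\le0$ for $i\le i_0$. Both facts are checked in Section 4. The letters $C$ and $c$ denote positive constants that depend at most on $\Lambda$ and $\delta$.

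Call a pair $(z,r)$ *admissible* if $r_i=0$ for $i\le i_0$, while $z_i,r_i\ge0$ and $z_i^Tr_i=0$ for $i>i_0$. Any two admissible pairs satisfy

$$(z-z')_\alpha\,(r-r')_\alpha\le0\quad\text{for all }\alpha. \tag{4}$$

Next we split $A$ and $B$. Let $\lambda=4\Lambda h$. Put $\varphi_i=e^{\lambda i}$ in case (F) and $\varphi_i=\sinh(\lambda i)$ in case (P), and let $a_i=\varphi_{i+1}/\varphi_i$. Thus $a_i=e^\lambda$ or $a_i=\cosh\lambda+\sinh\lambda\coth(\lambda i)$, and in both cases

$$e^\lambda\le a_i\le1+C/i\quad(1\le i\le m),\qquad a_i\le1+Ch\quad(i>i_0). \tag{5}$$

Define the upper triangular matrix $U$ by $(Up)_i=a_ip_i-a_i^{-1}p_{i+1}$. Write $\alpha^\pm=(i\pm1,j)$ and put

$$S=\operatorname{diag}(s_\alpha),\qquad\Phi=\operatorname{diag}(\varphi_i),\qquad R=\operatorname{diag}(\varphi_{i+1}/s_{\alpha^+}),\qquad G=S\Phi^{-1}E.$$

The splittings are

$$A=M_A-N_A,\quad B=M_B-N_B,\qquad M_A=G(U+T)\Phi S,\quad M_B=GR. \tag{6}$$

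With $p=\Phi Sz$, $y=Rr$ and $f=G^{-1}\hat q$, the problem of finding an admissible pair with $M_Az-M_Br+\hat q=0$ becomes

$$(U+T)p-y+f=0,\qquad (p,y)\text{ admissible}. \tag{7}$$

To solve (7), we use the lower triangular parameter matrix

$$\Omega=\frac1mI+\sum_{t=1,2,4,\dots;\ t\le m}E(I+tE)^{-1},\qquad\text{and put}\quad H=\tfrac12(\Omega+\Omega^T). \tag{8}$$

**Method 1** (Two-step iteration for (7)) Given $p^{(0)}$, for $k=0,1,\dots$ find an admissible pair $(p^{(k+\frac12)},y^{(k+\frac12)})$ and then a vector $\tilde p^{(k)}$ from

$$\begin{cases}(\Omega+T)p^{(k+\frac12)}-y^{(k+\frac12)}=(\Omega-U)p^{(k)}-f,\\[2pt] (\Omega^T+U)\tilde p^{(k)}=(\Omega^T-T)p^{(k+\frac12)}+y^{(k+\frac12)}-f.\end{cases} \tag{9}$$

Set $p^{(k+1)}=\frac12(p^{(k)}+\tilde p^{(k)})$. The residual is $g^{(k)}=(U+T)p^{(k+\frac12)}-y^{(k+\frac12)}+f$.

**Method 2** (Splitting iteration for the HLCP) Start from $z=r=0$ and repeat the following steps.

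1. Put $\rho=Az-Br+q$ and $f=G^{-1}(q-N_Az+N_Br)$.
2. Run Method 1 from $p^{(0)}=\Phi Sz$ until $\|Gg^{(k)}\|_1\le h\|\rho\|_1$.
3. Replace $(z,r)$ by $\big((\Phi S)^{-1}p^{(k+\frac12)},\,R^{-1}y^{(k+\frac12)}\big)$.

One iteration of Method 1 costs $O(N\ell)$ operations. Indeed, $E(I+tE)^{-1}=t^{-1}\big(I-(I+tE)^{-1}\big)$, and $u=(I+tE)^{-1}p$ obeys the recurrence $(1+t)u_i=p_i+tu_{i-1}$. The matrix $T$ requires only a running sum. Hence the right-hand sides of (9), and the backward substitution in its second equation, cost $O(n\ell)$ per line.

The first equation is solved for $i=1,\dots,m$ in turn. Its diagonal block is $P=\omega_0I+K_0$ with a scalar $\omega_0>0$. For $i\le i_0$ we solve a tridiagonal linear system. For $i>i_0$ we need complementary vectors $p_i\ge0$ and $Pp_i+b\ge0$, with $b$ known. This takes $O(n)$ operations by the concave majorant device of optimal stopping [9], as follows.

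Put $o=P^{-1}b$ and $u=p_i+o$, with zero values at heights $0$ and $n+1$. Let $\zeta>1$ satisfy $\zeta+\zeta^{-1}=2+\omega_0$. The slope of the polygon through the points $(\zeta^{2j},\zeta^ju_j)$ drops at vertex $j$ by $\zeta^{1-j}(Pu)_j/(\zeta^2-1)$. The conditions therefore say that this polygon is the least concave majorant of the points $(\zeta^{2j},\zeta^jo_j)$. One scan of these sorted points computes it.

## 3 Convergence analysis

We begin with five lemmas on the constant coefficient matrices

$$M=E^T+T,\qquad Q=ME=E^TE+K.$$

These lemmas and Theorem 1 hold for all $m,n\ge1$, with absolute constants. If $w=E^{-1}p$, then $\|w\|_Q^2=\|p\|^2+\sum_i\|w_i\|_{K_0}^2$. Summation by parts gives, for $1\le k\le m$,

$$\sum_{i\le k}\langle p_i,(E^Tp)_i\rangle\ge-\tfrac12\|p_{k+1}\|^2,\qquad \sum_{i\le k}\langle p_i,(Tp)_i\rangle\ge\tfrac12\|w_k\|_{K_0}^2. \tag{10}$$

In particular, $\langle p,Tp\rangle\ge0$ and $\langle p,Mp\rangle\ge0$.

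We measure half a derivative in the sliding direction by the following norm and its dual:

$$[p]^2=\sup_{t\ge1}\frac1t\sum_{i\in\mathbb Z}\|p_i-p_{i-t}\|^2,\qquad [g]_*=\max_{[p]\le1}\langle p,g\rangle .$$

Here $t$ is an integer. For the restriction $g_{\mathcal I}$ of $g$ to an interval $\mathcal I$ of lines, the maximum is taken over $p$ supported in $\mathcal I$.

**Lemma 1** *The matrix $H$ is positive definite, and the following statements hold.*

(a) $[p]\le C\|p\|_H\le C\sqrt\ell\,[p]$ *and* $\max_i\|p_i\|\le C\sqrt\ell\,\|p\|_H$.

(b) $|\langle p',\Omega p\rangle|+|\langle p',E^Tp\rangle|\le C\ell\,\|p'\|_H\|p\|_H$.

(c) *If the vectors $p^{\mathcal I}$ are supported in pairwise disjoint intervals $\mathcal I$, then*

$$\|p^{\mathcal I}\|^2\le|\mathcal I|\,[p^{\mathcal I}]^2,\qquad \Big[\sum p^{\mathcal I}\Big]^2\le2\sum[p^{\mathcal I}]^2,\qquad \sum[g_{\mathcal I}]_*^2\le2[g]_*^2 .$$

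*Proof* The matrix $\Omega$ is Toeplitz in the line index. Its symbol is $\omega=1/m+\sum_tb/(1+tb)$, where $b=1-e^{-\mathrm i\xi}$ and $|\xi|\le\pi$. Since $\operatorname{Re}b=|b|^2/2$,

$$\operatorname{Re}\frac b{1+tb}=\frac{(t+\frac12)|b|^2}{1+t(t+1)|b|^2}\asymp\min\{t|b|^2,\,1/t\}.$$

Summing over dyadic $t\le m$ gives $\operatorname{Re}\omega\asymp|\xi|+1/m$. Also $|\omega|\le\ell|\xi|+1/m$. Hence

$$\|p\|_H^2\asymp\int_{-\pi}^{\pi}(|\xi|+1/m)\,\|\hat p(\xi)\|^2\,d\xi,$$

and (b) follows. The first part of (a) follows from

$$t^{-1}|1-e^{\mathrm it\xi}|^2\le2|\xi|,\qquad |\xi|\le\frac Cm+C\sum_{t=1}^m t^{-2}|1-e^{\mathrm it\xi}|^2,$$

together with $\|p\|^2\le m[p]^2$. The second part follows from Fourier inversion and the Cauchy–Schwarz inequality.

For the first bound in (c), take $t=|\mathcal I|$. The second holds because each difference $p_i-p_{i-t}$ involves at most two intervals. The third is the dual of the second. □

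In Lemmas 2–5, $D=\operatorname{diag}(d_\alpha)$ is an arbitrary nonnegative diagonal matrix, and

$$J=E(M+D)=EE^T+K+ED .$$

This is an irreducible $Z$-matrix with nonnegative column sums, not all zero, so it is a nonsingular $M$-matrix. The same argument with row sums applies to $Q+DE$.

**Lemma 2** *If $(M+D)p=g$ and $w=E^{-1}p$, then $\|w\|_Q\le Cm\ell\,\|g\|$.*

*Proof* We have $(Q+DE)w=g$. Let $w'$ solve $(Q+DE+D/m)w'=g$, and put $p'=Ew'+w'/m$. Since $\|E^{-1}\|\le m$, we have $\|p'\|\le2\|w'\|_Q$. Take the inner product of $Qw'+Dp'=g$ with $p'$, and use $\langle Ew',Qw'\rangle=\langle Ew',MEw'\rangle\ge0$. This gives $\|w'\|_Q\le2m\|g\|$. Moreover,

$$w=w'+m^{-1}Xw',\qquad X=(Q+DE)^{-1}D\ge0 .$$

It remains to prove that $\|Q^{1/2}XQ^{-1/2}\|\le Cm\ell$.

The vector $u$ with $u_i=i\mathbf 1$ satisfies $Qu\ge0$ and $Eu=\mathbf 1$. Hence $X\mathbf 1\le u$, and

$$\|X\|_\infty\le m. \tag{11}$$

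Similarly, the vector $\eta$ with $\eta_i=(m+1-i)\mathbf 1$ satisfies $\eta^TJ\ge\mathbf 1^TD$, so $\mathbf 1^TDJ^{-1}\le\eta^T$. Given $v$, put $x=v-EXv$. Then $QXv=Dx$ and $Jx=(EE^T+K)v$. The vector $(EE^T+K)v$ is obtained from $Qv$ by subtracting $v_1$ on the first line and adding $v_m$ on the last. Therefore

$$\|QXv\|_1\le\eta^T|(EE^T+K)v|\le m\|Qv\|_1+m\|v_1\|_1+\|v_m\|_1 .$$

The matrix $Q$ maps the vector with blocks $\min\{i,k\}\mathbf 1$ to a vector that dominates the indicator of line $k$. As $Q^{-1}$ is symmetric and nonnegative, $\|v_k\|_1\le k\|Qv\|_1$. Thus

$$\|QXQ^{-1}\|_1\le3m. \tag{12}$$

We interpolate between (11) and (12). For $s>0$, the matrix $P_s=s(sI+Q)^{-1}$ has norm at most 1 in both $\|\cdot\|_1$ and $\|\cdot\|_\infty$. Put $F_s=P_s(I-P_s)$. Then $Q^{-1}F_s=P_s^2/s$ and $QF_t=t(I-P_t)^2$. Consequently,

$$\|F_sXF_t\|^2\le\|F_sXF_t\|_\infty\|F_sXF_t\|_1\le4m\cdot12m\,t/s .$$

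Let $\Pi_s$ be the spectral projection of $Q$ for $[s,2s)$. On its range the eigenvalues of $F_s$ are at least $2/9$. Hence $\|\Pi_sQ^{1/2}XQ^{-1/2}\Pi_t\|\le Cm$. The spectrum of $Q$ lies in $[m^{-2},8]$, which is covered by $O(\ell)$ dyadic intervals. So $Q^{1/2}XQ^{-1/2}$ consists of $O(\ell)\times O(\ell)$ blocks of norm at most $Cm$, and its norm is at most $Cm\ell$. □

**Lemma 3** *Every $\sigma\in\mathbb R^N$ satisfies $[J^{-1}\sigma]\le\sqrt{n+1}\,\|\sigma\|_1$. If $\sigma$ is supported on the last line, then also $[J^{-1}\sigma]\le C\ell\|\sigma\|$.*

*Proof* By separating positive and negative parts, we may assume $\sigma\ge0$. Put $p=J^{-1}\sigma\ge0$, $w=E^{-1}p$ and $g=E^{-1}\sigma$. Then $Qw=g-Dp\le g$.

For $t\ge1$ let $v=w-Z^tw=\sum_{k=0}^{t-1}Z^kp\ge0$. We obtain

$$\begin{aligned}\sum_{i\in\mathbb Z}\|p_i-p_{i-t}\|^2&=\|p-Z^tp\|^2+\|p\|^2-\|Z^tp\|^2\\ &\le\|v\|_Q^2+\|w\|_Q^2-\|Z^tw\|_Q^2=2\langle Qw,v\rangle\le2\langle g,v\rangle .\end{aligned}$$

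Thus

$$[p]^2\le2\max_{k\ge0}\langle g,Z^kp\rangle. \tag{13}$$

Now $0\le g_i\le g_m$, so $\langle g,Z^kp\rangle\le\langle g_m,w_m\rangle$. The last block of $Qw\le g$ reads $p_m+K_0w_m\le g_m$, whence $w_m\le K_0^{-1}g_m$. The entries of $K_0^{-1}$ are at most $(n+1)/4$, and $\|g_m\|_1=\|\sigma\|_1$. This proves the first bound.

If $\sigma$ is supported on the last line, then $g=\sigma$. By (13) and Lemma 1(a), $[p]^2\le C\ell\|\sigma\|[p]$. □

Sources on the first line are harder to control, because a cavitated region carries their oscillations downstream without smoothing them. Here we use planarity. The sign argument in Step 1 below is akin to the alternating property of planar resistor networks [8].

**Lemma 4** *If $\sigma$ is supported on the first line and $\sigma_1=K_0v$, then $[J^{-1}\sigma]\le C\ell\,\|v\|_{K_0}$.*

*Proof* Put $v_0=v_{n+1}=0$ and $\gamma_j=v_{j+1}-v_j$. Then $\sum_{j=0}^n\gamma_j^2=\|v\|_{K_0}^2$. On the interior nodes, $\sigma=\sum_{j=0}^n\gamma_j\sigma^j$, where the dipole $\sigma^j$ has mass $+1$ at $(1,j+1)$ and mass $-1$ at $(1,j)$. We fix $j$ until Step 3.

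The matrix $-J^T$ generates a continuous-time Markov chain. From $\alpha$ it jumps up and down at rate 1, to the right at rate $1+d_\alpha$, and to the left at rate 1 unless $\alpha$ is on the first line. Its height is a martingale, whatever $D$ is.

A *window* is a pair of integer walls $W=(j_-,j_+)$ with $0\le j_-\le j<j_+\le n+1$. Its width is $|W|=j_+-j_-$, and its nodes are the interior nodes strictly between the walls. Start the chain from the signed measure $\sigma^j$, and stop it when it is on a wall or on line $m+1$. Let $\nu^W$ be its signed exit distribution, and let $p^W$ be its signed expected occupation time.

On the nodes of $W$ we have $p^W=J_W^{-1}\sigma^j$, where $J_W$ is the corresponding principal submatrix. The measure $\nu^W$ has total mass 0 and total variation at most 2. By the martingale property, its first moment in height is 1.

Let $\operatorname{top}(W)$ and $\operatorname{bot}(W)$ be the total variations of $\nu^W$ on the upper and lower walls, with the convention that a wall at height $0$ or $n+1$ contributes zero. Put $\operatorname{out}(W)=\operatorname{top}(W)+\operatorname{bot}(W)$. By the Markov property, enlarging $W$ cannot increase $\operatorname{out}(W)$.

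*Step 1.* We claim that

$$\min\{\operatorname{top}(W),\operatorname{bot}(W)\}\le2/|W|. \tag{14}$$

By the martingale property, a chain started at distance one from a wall exits through the opposite wall with probability at most $1/|W|$. This proves (14) when a pole of the dipole lies on a wall. So suppose that both poles are nodes of $W$.

Every connected component $\mathcal C$ of $\{p^W>0\}$ contains the positive pole. Otherwise $J_{\mathcal C\mathcal C}\,p^W_{\mathcal C}\le0$, which is impossible because $J_{\mathcal C\mathcal C}^{-1}\ge0$. Likewise, every component of $\{p^W<0\}$ contains the negative pole. At each exit point, $\nu^W$ has the sign of $p^W$ at the unique adjacent node of $W$.

Order the exit points clockwise: along the upper wall from left to right, down line $m+1$, and back along the lower wall. No negative value of $\nu^W$ precedes a positive one. If it did, there would be disjoint grid paths joining $(0,j)$ to the negative exit point and $(0,j+1)$ to the positive one. Their endpoints would interlace on the boundary of the rectangle $[0,m+1]\times[j_-,j_+]$, which is impossible in the plane.

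Let $j_*$ be the height of the last positive exit point. Height is nonincreasing along our ordering, so every term in

$$\sum_\beta\nu^W(\beta)\,\big(\operatorname{height}(\beta)-j_*\big)=1$$

is nonnegative. One of the walls is at distance at least $|W|/2$ from $j_*$, and (14) follows.

*Step 2.* We claim that for each integer $1\le d\le n$, some window of width $d$ or $d+1$ has $\operatorname{out}(W)\le6/d$.

Begin with the lowest window of width $d$. Raise the upper and lower walls alternately by one until the highest window of width $d$ is reached. The first window has $\operatorname{bot}\le2/d$, since either $j_-=0$ or $j_+=j+1$. Similarly, the last has $\operatorname{top}\le2/d$.

Moving one wall by one changes the variation on the opposite wall by at most $2/d$. Indeed, passing from the smaller window to the larger one restarts a measure of variation at most 2 at distance one from the moved wall.

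Let $W'$ be the first window with $\operatorname{top}(W')\le2/d$. If it has no predecessor, we are done. Otherwise its predecessor $W$ has $\operatorname{bot}(W)\le2/d$ by (14). If the upper wall was moved, then $\operatorname{bot}(W')\le4/d$. If the lower wall was moved, then $\operatorname{top}(W)\le4/d$. This proves the claim.

*Step 3.* Consider the nested windows

$$V_k=\big(\max\{0,\,j+1-2^k\},\ \min\{n+1,\,j+2^k\}\big).$$

Every window of width at most $2^k$ lies in $V_k$. Step 2 with $d=2^k-1$ gives $\operatorname{out}(V_k)\le12\cdot2^{-k}$ for $2\le2^k\le n$, and this bound is trivial for $k=0$.

Put $p^{j,k}=p^{V_{k+1}}-p^{V_k}$. By the Markov property, this is the solution in $V_{k+1}$ for a source of $1$-norm at most $\operatorname{out}(V_k)$. Lemma 3, applied in $V_{k+1}$, gives

$$[p^{j,k}]\le2^{(k+2)/2}\cdot12\cdot2^{-k}=24\cdot2^{-k/2}.$$

Now let $j$ vary. For fixed $k$, each height meets the supports of at most $2^{k+2}$ of the vectors $p^{j,k}$. The Cauchy–Schwarz inequality at each height yields

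$$\Big[\sum_j\gamma_jp^{j,k}\Big]^2\le2^{k+2}\sum_j\gamma_j^2\,[p^{j,k}]^2\le C\|v\|_{K_0}^2 .$$

Finally, $V_0$ has no nodes, and $V_k$ is the whole grid once $2^k>n$. Hence $J^{-1}\sigma=\sum_{2^k\le n}\sum_j\gamma_jp^{j,k}$, and at most $\ell$ values of $k$ occur. □

The next lemma reduces a general source to the two kinds of boundary source just treated. For an interval $\mathcal I$ of lines, let $p^{\mathcal I}$ solve the principal subsystem $(M+D)_{\mathcal I\mathcal I}\,p^{\mathcal I}=g_{\mathcal I}$. Since $M$ is block Toeplitz, this is a system of the same form with $|\mathcal I|$ lines. With $E$ and $Q$ of that size, put

$$w^{\mathcal I}=E^{-1}p^{\mathcal I},\qquad e(\mathcal I)^2=\|w^{\mathcal I}\|_Q^2/|\mathcal I| .$$

**Lemma 5** *Let $(M+D)p=g$. There are partitions $\mathcal P_0,\dots,\mathcal P_L$ of $\{1,\dots,m\}$ into intervals, with $L\le C\ell$ and $|\mathcal I|\le(3/4)^km$ for $\mathcal I\in\mathcal P_k$, such that*

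$$[p]\le C\ell\sum_{k=0}^L\Big(\sum_{\mathcal I\in\mathcal P_k}e(\mathcal I)^2\Big)^{1/2}. \tag{15}$$

*Proof* An interval $\mathcal I$ with $|\mathcal I|\ge2$ can be cut in at least $|\mathcal I|/3$ ways into a left part $\mathcal I'$ and a right part $\mathcal I''$, both of length at most $3|\mathcal I|/4$. By averaging, one such cut, between lines $i$ and $i+1$, satisfies

$$\|p^{\mathcal I}_{i+1}\|^2+\|w^{\mathcal I}_i\|_{K_0}^2\le3e(\mathcal I)^2 .$$

On $\mathcal I'$, the difference $p^{\mathcal I}-p^{\mathcal I'}$ solves the subsystem whose right-hand side is $p^{\mathcal I}_{i+1}$ on the last line and zero elsewhere. On $\mathcal I''$, the difference $p^{\mathcal I}-p^{\mathcal I''}$ solves the subsystem whose right-hand side is $-K_0w_i^{\mathcal I}$ on every line. After multiplication by $E$, these are the sources of Lemmas 3 and 4. Therefore

$$[p^{\mathcal I}-p^{\mathcal I'}-p^{\mathcal I''}]\le C\ell\,e(\mathcal I).$$

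Start with the whole interval, and at each level cut every interval that has more than one line. Stop at the first $L$ with $(3/4)^Lm<2$. Then $\mathcal P_L$ consists of single lines, for which $[p^{\mathcal I}]\le\sqrt2\,e(\mathcal I)$. Telescoping over the levels and applying Lemma 1(c) within each level gives (15). □

We can now prove the stability estimate.

**Theorem 1** *Let $p,\mu\in\mathbb R^N$ satisfy $p_\alpha\mu_\alpha\ge0$ for all $\alpha$. Then, with an absolute constant $C$,*

$$[p]\le C\ell^4\,[Mp+\mu]_* .$$

*Proof* For $\epsilon>0$ we can write $\mu=D(p+\epsilon\mu)$ with a diagonal $D\ge0$. By letting $\epsilon\to0$, it suffices to prove $[p]\le C\ell^4[g]_*$ when $(M+D)p=g$.

Lemma 2 gives $e(\mathcal I)\le C\ell|\mathcal I|^{1/2}\|g_{\mathcal I}\|$. The resulting series in (15) is geometric, so $[p]\le C\ell^2\sqrt m\,\|g\|$ for every $D$.

Reversing the order of the lines preserves $[\cdot]$ and turns $M$ into $M^T$. The last bound therefore holds for $(M+D)^T$ as well. By duality, on every interval,

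$$\|p^{\mathcal I}\|\le C\ell^2|\mathcal I|^{1/2}[g_{\mathcal I}]_*. \tag{16}$$

Fix $D$, and let $\Gamma<\infty$ be the least constant with $[p^{\mathcal I}]\le\Gamma[g_{\mathcal I}]_*$ for all intervals $\mathcal I$ and all $g$. Take an interval, label its lines $1,\dots,d$, and omit the index $\mathcal I$ from $p$, $w$ and $g$. By (10) and $D\ge0$,

$$\|w_k\|_{K_0}^2\le\|p_{k+1}\|^2+2\sum_{i\le k}\langle p_i,g_i\rangle .$$

Summing over $k$ gives $\|w\|_Q^2\le2\|p\|^2+2\langle\eta p,g\rangle$, where $(\eta p)_i=\eta_ip_i$ and $\eta_i=d+1-i$.

Extend $\eta$ by $d$ to the left and by $0$ to the right. Then $|\eta_i-\eta_{i-t}|\le\min\{t,d\}\le\sqrt{td}$, so $[\eta p]\le d[p]+\sqrt d\,\|p\|\le2d[p]$. Together with (16), this yields

$$e(\mathcal I)^2\le(C\ell^4+4\Gamma)\,[g_{\mathcal I}]_*^2 .$$

Insert this bound into (15), applied to an arbitrary interval, and use Lemma 1(c). We obtain $\Gamma\le C\ell^2(\ell^4+\Gamma)^{1/2}$. Hence $\Gamma\le C\ell^4$. □

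We return to problem (7). Expanding the quadratic form of $U$ and using (5) gives

$$\langle v,Uv\rangle\ge\sum_i\frac{\|v_i-v_{i+1}\|^2}{2a_i}+\sum_i(a_i-1)\|v_i\|^2\ge c\|E^Tv\|^2+h\|v\|^2. \tag{17}$$

So $U+T$ is positive definite. Problem (7) is a strongly monotone variational inequality on a closed convex cone, and it has a unique solution $(p^*,y^*)$.

**Corollary 1** *If $(p,y)$ is admissible and $g=(U+T)p-y+f$, then $\|p-p^*\|_H\le C\ell^{11}\|g\|_{H^{-1}}$.*

*Proof* Put $v=p-p^*$ and $\mu=y^*-y$. Then $(U+T)v+\mu=g$, and $v_\alpha\mu_\alpha\ge0$ by (4). Hence (17) gives $\|E^Tv\|^2\le C\langle v,g\rangle$.

We can write $Mv+\mu'=g+g'$, where

$$\mu_i'=\mu_i+(a_i-a_i^{-1})v_i,\qquad g_i'=(1-a_i^{-1})(E^Tv)_i .$$

Again $v_\alpha\mu'_\alpha\ge0$. By Lemma 1(a), (5) and $\sum i^{-2}<\infty$,

$$[g']_*\le C\ell\sum_i\|g_i'\|\le C\ell\|E^Tv\|\le C\ell\,([v][g]_*)^{1/2}.$$

Theorem 1 now gives $[v]\le C\ell^4[g]_*+C\ell^5([v][g]_*)^{1/2}$, so $[v]\le C\ell^{10}[g]_*$. Lemma 1(a) and its dual convert this into the stated bound. □

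**Theorem 2** *Let $(p^{(0)},y^{(0)})$ be admissible, and put $\bar g=(U+T)p^{(0)}-y^{(0)}+f$. Then the residuals of Method 1 satisfy*

$$\|g^{(k)}\|_{H^{-1}}\le C\ell^{15}\,(1-c\ell^{-30})^k\,\|\bar g\|_{H^{-1}} .$$

*Proof* The coefficients of $U-E^T$ on line $i$ are at most $C/i$ in modulus. Lemma 1(a) and (b) therefore imply

$$\|(\Omega-U)v\|_{H^{-1}}+\|(\Omega^T+U)v\|_{H^{-1}}\le C\ell^2\|v\|_H\quad\text{for all }v. \tag{18}$$

Fix $k$ and put

$$v=p^{(k+\frac12)}-p^*,\qquad u=\tilde p^{(k)}-p^*,\qquad d=Tv+y^*-y^{(k+\frac12)} .$$

By (4) and (10), $\langle v,d\rangle\ge0$. Subtracting the exact equations from (9), we find

$$x^{(k)}:=(\Omega-U)(p^{(k)}-p^*)=\Omega v+d,\qquad b:=(\Omega^T+U)u=\Omega^Tv-d .$$

Let $\tilde x=(\Omega-U)u$. Then $x^{(k)}+b=2Hv$ and $b+\tilde x=2Hu$. Since $\Omega-\Omega^T$ is skew-symmetric,

$$\|x^{(k)}\|_{H^{-1}}^2-\|b\|_{H^{-1}}^2=4\langle v,d\rangle\ge0,\qquad \|b\|_{H^{-1}}^2-\|\tilde x\|_{H^{-1}}^2=4\langle u,Uu\rangle\ge0. \tag{19}$$

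As $x^{(k+1)}=\frac12(x^{(k)}+\tilde x)$, the parallelogram law gives

$$\|x^{(k+1)}\|_{H^{-1}}^2\le\|x^{(k)}\|_{H^{-1}}^2-\tfrac14\|x^{(k)}-\tilde x\|_{H^{-1}}^2. \tag{20}$$

Furthermore,

$$g^{(k)}=Uv+d=\tfrac12(\Omega^T+U)H^{-1}(x^{(k)}-\tilde x),\qquad x^{(k)}=(\Omega-U)v+g^{(k)} .$$

By (18) and Corollary 1,

$$\|x^{(k)}\|_{H^{-1}}\le C\ell^{13}\|g^{(k)}\|_{H^{-1}}\le C\ell^{15}\|x^{(k)}-\tilde x\|_{H^{-1}} .$$

With (20), this shows that $\|x^{(k)}\|_{H^{-1}}$ contracts by the factor $1-c\ell^{-30}$ in each iteration. Finally, $\|g^{(k)}\|_{H^{-1}}\le C\ell^2\|x^{(k)}\|_{H^{-1}}$ by (18) and (19), and $\|x^{(0)}\|_{H^{-1}}\le C\ell^{13}\|\bar g\|_{H^{-1}}$ by (18) and Corollary 1. □

It remains to analyze the outer iteration. For $0\le i\le m+1$, put $\psi_i=2-e^{4\Lambda(ih-1)}\in[1,2]$. Let $\psi\in\mathbb R^N$ take the value $\psi_i$ on line $i$, and write $\|v\|_\psi=\psi^T|v|$.

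**Lemma 6** *Assume* (I)*, and let $m$ be sufficiently large in terms of $\Lambda$. For either form of the matrix $A$ in* (II)*,*

$$N_A\ge0,\qquad N_B\ge0,\qquad \psi^TA\ge ch^2\mathbf 1^T,\qquad\psi^TB\ge ch\mathbf 1^T .$$

*Moreover, there is $\vartheta<1$, depending only on $\Lambda$ and $\delta$, such that $\psi^TN_A\le\vartheta\psi^TM_A$ on all lines and $\psi^TN_B\le\vartheta\psi^TM_B$ on the lines $i>i_0$.*

*Proof* By (6), the entry of $M_A$ for neighboring nodes is $-s_\alpha s_\beta$. Its diagonal entry is $s_\alpha^2(2+2\cosh\lambda)$, except on the first line in case (F), where it is $s_\alpha^2(2+e^\lambda)$. By (I), the off-diagonal entries of $N_A$ lie in $[0,Ch^2]$.

For small $h$, the quotient $A_{\alpha\alpha}/s_\alpha^2$ lies in $[4-\Lambda h^2,\,4+6\Lambda h^2]$. On the exceptional line it lies in $[3-3\Lambda h,\,3+4\Lambda h]$. Since $\lambda=4\Lambda h$, the diagonal entries of $N_A$ lie in $[0,Ch^2]$, or in $[0,Ch]$ on the exceptional line.

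Also, $N_B=\operatorname{diag}(a_is_\alpha/s_{\alpha^+}-1)$. By (5) and (I), its entries are nonnegative, and they are at most $Ch$ for $i>i_0$.

Next, $\psi_i-\psi_{i+1}\ge ch$, which gives $\psi^TB\ge ch\mathbf 1^T$. We have $\psi_{i-1}-\psi_i=e^{-4\Lambda h}(\psi_i-\psi_{i+1})$, and (I) gives $\kappa_{\alpha\alpha^-}\le e^{3\Lambda h}\kappa_{\alpha\alpha^+}$ for small $h$. Therefore

$$(A\psi)_\alpha\ge\kappa_{\alpha\alpha^+}(\psi_i-\psi_{i+1})(1-e^{-\Lambda h})\ge ch^2 .$$

On the exceptional line the left edge is absent, so $(A\psi)_\alpha\ge ch$ there.

Since $A$ is symmetric, we conclude that $\psi^TN_A\le C\psi^TA$ everywhere and $\psi^TN_B\le C\psi^TB$ for $i>i_0$. Take $\vartheta=C/(1+C)$. □

**Theorem 3** *Let $A$ and $B$ be given by* (3)*, assume* (I) *and* (II)*, and let $m\ge m_0(\Lambda,\delta)$. Then the HLCP* (1) *has a unique solution $(z^*,r^*)$. For $0<\varepsilon<1$, Method 2 produces a pair with*

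$$\|z-z^*\|_1+\|r-r^*\|_1\le\varepsilon\|q\|_1$$

*after a total of $O(\ell^{31}\log(m/\varepsilon))$ two-step iterations* (9)*. In exact arithmetic its cost is*

$$O\big(N\ell^{32}\log(m/\varepsilon)\big)$$

*operations. The implied constants depend only on $\Lambda$ and, in case* (P)*, on $\delta$.*

*Proof* By Lemma 6, every column representative of $\{A,B\}$ is a $Z$-matrix with positive $\psi$-weighted column sums. It is thus a nonsingular $M$-matrix and has a positive determinant. When all these determinants are positive, the HLCP is uniquely solvable for every $q$ [20]. By (II), the solution is admissible.

Let $(\Delta z,\Delta r)$ be the difference of two admissible pairs. By (4), the diagonal contributions to $M_A\Delta z-M_B\Delta r$ do not cancel. Since $M_A$ and $M_B$ are $Z$-matrices with positive diagonals, the triangle inequality gives

$$M_A|\Delta z|+M_B|\Delta r|\le|M_A\Delta z-M_B\Delta r|. \tag{21}$$

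The same inequality holds with $A,B$ in place of $M_A,M_B$.

Consider one step of Method 2. Let $(\Delta z,\Delta r)$ be its increment and $\rho'$ the new residual, and put $\tau=Gg^{(k)}$. Then $\|\tau\|_\psi\le2h\|\rho\|_\psi$, and

$$M_A\Delta z-M_B\Delta r=\tau-\rho,\qquad\rho'=\tau-N_A\Delta z+N_B\Delta r .$$

Since $\Delta r_i=0$ for $i\le i_0$, Lemma 6 and (21) give

$$\|\rho'\|_\psi\le\|\tau\|_\psi+\vartheta\|\tau-\rho\|_\psi\le(\vartheta+4h)\|\rho\|_\psi\le\tfrac{1+\vartheta}2\|\rho\|_\psi$$

for $m\ge m_0$. Inequality (21) for $A,B$ and Lemma 6 also give

$$ch^2\big(\|z-z^*\|_1+\|r-r^*\|_1\big)\le\|\rho\|_\psi .$$

The initial residual is $q$, so $O(\log(m/\varepsilon))$ outer steps suffice.

Each call of Method 1 starts from the admissible pair $(\Phi Sz,Rr)$, whose residual is $\bar g=G^{-1}\rho$. The norms $\|Gg\|_1$ and $\|g\|_{H^{-1}}$ agree up to factors polynomial in $N$. This holds because $ch\le\varphi_i\le C$, $\|E^{-1}\|\le m$, and the spectrum of $H$ lies in $[c/m,C]$. By Theorem 2, the stopping test is met within $O(\ell^{31})$ iterations. Each iteration costs $O(N\ell)$ operations, as shown in Section 2. □

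*Remark 1* In case (P), the computed $z$ may have small negative entries on the lines $i\le i_0$. Replacing them by zero does not increase the error, and it gives a nonnegative, exactly complementary pair.

*Remark 2* If (8) is replaced by the scalar choice $\Omega=\sqrt h\,I$, a weaker rate follows without Theorem 1. The first inequality in (17) implies $h\|u\|^2+\|Uu\|^2\le C\langle u,Uu\rangle$. Hence $\|b\|_{H^{-1}}^2\le Ch^{-1/2}\langle u,Uu\rangle$, and (19) gives the contraction factor $1-c\sqrt h$, at a cost of $O(N)$ per iteration. The multiscale matrix (8) removes this remaining power of $h$.

## 4 Examples

We check the assumptions for two standard configurations. Let $\chi$ be a positive function of class $C^2$ on a closed rectangle of unit length, covered by a square grid of size $h$. Let $\kappa_{\alpha\beta}$ be the value of $\chi^3$ at the midpoint of the edge. With

$$r_\alpha=h\,\chi_{i+\frac12,j}\,(1-\theta_\alpha),$$

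the upwind finite volume scheme for (2) takes the form (1), (3). By Taylor's formula, (I) holds for all small $h$ with $s_\alpha=(1-C_0h^2)\chi_\alpha^{3/2}$. Here $C_0$ and $\Lambda$ depend only on $\min\chi$ and the $C^2$ norm of $\chi$.

*Example 1* The lubricant is supplied through the inlet at a prescribed rate, and the pressure is given on the other three sides. This is case (F), and it includes starved bearings. Theorem 3 applies to every such $\chi$ and every supply profile, regardless of the number and shape of the cavitated zones.

*Example 2* A nonnegative pressure is given on the whole boundary, the inlet is flooded ($\theta=1$), and $\partial_{x_1}\chi\le0$ for $0\le x_1\le2\delta$. This includes finite-width bearings with a smooth convergent–divergent profile, whose one-dimensional counterpart is Example 3 of [22].

For small $h$ and $i\le i_0$ we have

$$q_\alpha\le h\big(\chi_{i+\frac12,j}-\chi_{i-\frac12,j}\big)\le0 .$$

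Suppose that $r^*_{i-1}=0$ but $r^*_\alpha>0$ at a node $\alpha$ of line $i\le i_0$. Then $z_\alpha^*=0$, so

$$r^*_\alpha=(Er^*)_\alpha=(Az^*)_\alpha+q_\alpha\le0,$$

which is a contradiction. By induction, $r_i^*=0$ for $i\le i_0$. Thus (P) holds and Theorem 3 applies.

## 5 Conclusions

For smooth films on a rectangle, under either inlet condition in (II), the HLCP of two-dimensional mass-conserving cavitation can be solved in nearly linear time. The two-step structure is what allows a multiscale parameter matrix to be used with triangular sweeps, because the skew-symmetric parts of $\Omega$ and $\Omega^T$ drop out of (19). Theorem 1 then makes the convergence rate independent of the cavitation pattern.

The result is asymptotic. The exponent of the logarithm has not been optimized, and we make no claim about practical running times or rounding errors. Periodic bearings, discontinuous film profiles, and cavitation reaching a pressure inlet are not covered. Neither is the convergence of the original overrelaxed methods of [22] on lubrication problems.
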